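# One Neuron Suffices: A Short Proof of the Uniqueness of Integrated Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Sundararajan, Taly and Yan that symmetry singles out integrated gradients among path methods. We derive it from one identity: the attributions of a single saturating neuron are the coordinates of the point at which the path saturates it. Equal attributions therefore mean equal coordinates. The proof is direct, and the only integral it evaluates is that of a derivative. The theorem's original wording is known to need a qualification. Our argument covers the case treated by the original proof, together with the two corrected forms due to Lerma and Lucas and to Lundstrom and Razaviyayn.

## 1. Motivation and Summary of Results

Our question is *which paths give equal credit to interchangeable features*.

**Definition 1.** A *path* from a baseline $x'\in\mathbb R^n$ to an input $x\in\mathbb R^n$ is a continuous, piecewise $C^1$ map $\gamma:[0,1]\to\mathbb R^n$ with $\gamma(0)=x'$, $\gamma(1)=x$, and every coordinate monotone (not necessarily strictly). A *path method* chooses a path for each pair $(x,x')$. Given a function $F$, it credits feature $k$ with

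$$A_k(F;x,x')=\int_0^1 \partial_kF(\gamma(\alpha))\,\dot\gamma_k(\alpha)\,d\alpha \tag{1}$$

whenever this integral exists. The integrand is zero at times when $\dot\gamma_k=0$.

*Integrated gradients* uses the path $x'+\alpha(x-x')$. Speed is immaterial: by the substitution $\beta=p(\alpha)$, every path of the form $x'+p(\alpha)(x-x')$ gives the same attributions.

Theorem 1 of Sundararajan et al. (2017) asserts that no other path method preserves symmetry. Their proof argues by contradiction, fitting a piecewise quadratic function to an excursion of the path from the diagonal. We instead compute the path from its attributions.

Section 2 recalls the axioms and the earlier proofs. Section 3 gives our identity, and Section 4 states the theorem. Appendix A contains the whole proof, which relies on no earlier result.

**Remark 1.** Read literally, with unrelated paths allowed for different endpoints, the 2017 assertion is false (Lerma & Lucas, 2021). Its proof treats only the baseline $(0,\dots,0)$ and the input $(1,\dots,1)$. Reducing other endpoints to these requires that attributions be independent of units. We prove the assertion for those endpoints with no added hypothesis, and for all endpoints given independence of units. Without that hypothesis, we determine exactly which path methods preserve symmetry.

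Monotonicity is part of the 2017 paper's description of path methods, although its formula does not repeat it (see also Lundstrom et al., 2022). Appendix B shows that neither condition can be dropped.

## 2. Two Axioms

### 2.1. Axiom: Symmetry Preservation

Call $F$ *symmetric in $i,j$* if it is unchanged when its $i$th and $j$th arguments are exchanged. A method is *symmetry-preserving* if $A_i(F;x,x')=A_j(F;x,x')$ whenever $F$ is symmetric in $i,j$, $x_i=x_j$, $x'_i=x'_j$, and the attributions exist.

**Earlier proofs.** Sundararajan et al. take a maximal interval on which $\gamma_i>\gamma_j$. From its endpoints they build a function in three cases, equal to $(z_i-a)(z_j-a)$ on a square, and compare its partial derivatives along the path. Lerma and Lucas (2021) observe that the cases conflict. They follow the same plan with a product of two clipped functions, assuming that the path is strictly monotone.

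In either version, the two partial derivatives are integrated against different velocities, $\dot\gamma_i$ and $\dot\gamma_j$. Comparing the attributions therefore takes a further argument.

### 2.2. Axiom: Affine Scale Invariance

Recording a temperature in Celsius rather than Fahrenheit should not change its attribution. Formally, let $T$ replace one coordinate $z_k$ by $az_k+b$, where $a\ne0$. A method is *affine scale invariant* if, for all such $T$,

$$A(F;x,x')=A(F\circ T^{-1};Tx,Tx')$$

whenever both sides exist.

For example, fix a path $p$ from $(0,\dots,0)$ to $(1,\dots,1)$ and stretch it to fit each pair of endpoints:

$$\gamma_k=x'_k+(x_k-x'_k)\,p_k. \tag{2}$$

The path for $(Tx,Tx')$ is then $T\circ\gamma$, and the factors $1/a$ and $a$ cancel in (1). So every method given by a single path shape, including integrated gradients, satisfies the axiom. These are the affine single-path methods of Sun and Sundararajan (2011).

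## 3. Our Method: Reading the Path off a Neuron

The neuron $\min(z_1+z_2,c)=c-\mathsf{ReLU}(c-z_1-z_2)$ pays each feature at unit rate until it saturates, and pays nothing afterwards. Each feature is thus credited with the distance it has covered at the moment of saturation.

For instance, the path $(\alpha,\alpha^2)$ passes through $(\frac12,\frac14)$. Along it, the symmetric function $\min(z_1+z_2,\frac34)$ has attributions $\frac12$ and $\frac14$.

In general, fix $x$, $x'$ and the path $\gamma$ between them. Say that feature $k$ *moves* if $x_k\neq x'_k$. Otherwise $\gamma_k$ is constant, by monotonicity. For a moving feature, put

$$u_k(z)=\frac{z_k-x'_k}{x_k-x'_k},\qquad p_k(t)=u_k(\gamma(t)).$$

The *progress* $p_k$ is nondecreasing, from $0$ to $1$.

**Proposition 1.** *Let $i\ne j$ be moving features, let $t\in[0,1]$, and let*

$$F_t(z)=\min\bigl(u_i(z)+u_j(z),\;p_i(t)+p_j(t)\bigr).$$

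*Then $A_i(F_t;x,x')=p_i(t)$ and $A_j(F_t;x,x')=p_j(t)$.*

## 4. Uniqueness of Integrated Gradients

The neuron $F_t$ treats $u_i$ and $u_j$ alike. The axioms therefore force the two features to make equal progress at all times.

**Theorem 1.**

*(a) A path method is symmetry-preserving if and only if $\gamma_i\equiv\gamma_j$ whenever $x_i=x_j$ and $x'_i=x'_j$. In particular, such a method coincides with integrated gradients for every baseline $(a,\dots,a)$ and input $(b,\dots,b)$.*

*(b) Exactly one affine scale invariant path method is symmetry-preserving, namely integrated gradients.*

Proposition 1 and Theorem 1 are proved in Appendix A.

**Remark 2.** Part (a) includes the case argued by Sundararajan et al. It also gives Theorem 1 of Lerma and Lucas without their assumption of strict monotonicity. Part (b) is the symmetry characterization of Lundstrom and Razaviyayn (2025), stated here on $\mathbb R^n$ as in the 2017 paper. Appendix C shows that nothing depends on the kink of $F_t$ or on its range.

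## 5. Other Related Work

The closest proofs are those discussed in Section 2.1. Repairing the theorem by adding affine scale invariance is due to Lundstrom and Razaviyayn. As we recall it, their proof also fits a test function to an excursion from the diagonal, but we have rechecked only their statement.

Our test function has precedents. In cost sharing, the functions $\min(z,c)$ of total demand underlie the correspondence between additive sharing methods and rationing methods. We recall this idea from the work of Moulin and Shenker; see the survey by Moulin (2002). Proposition 1 adapts it to two coordinates of a path.

Rescaling the variables and then testing on functions of their sum goes back to Billera and Heath (1982) and Mirman and Tauman (1982). They postulate proportional shares for such functions, whereas here only symmetry is assumed. Finally, Sundararajan et al. themselves use the one-variable neuron $1-\mathsf{ReLU}(1-z)$, to show that plain gradients can miss a relevant feature.

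## 6. Conclusion

A monotone path can be recovered from the attributions it gives to single neurons, and the uniqueness theorem follows at once. This one identity replaces the maximal interval, the piecewise product and the comparison of integrals in the earlier argument.

## A. Proof of Theorem 1

**Proof of Proposition 1.** Let $k\in\{i,j\}$, and consider a time $\alpha$ with $\dot\gamma_k(\alpha)\neq0$. The nondecreasing function $s=p_i+p_j$ has positive derivative there. So $s(\alpha)<s(t)$ if $\alpha<t$, and $s(\alpha)>s(t)$ if $\alpha>t$. The integrand in (1) is therefore $\dot p_k$ before time $t$ and $0$ after it, and

$$A_k(F_t;x,x')=\int_0^t\dot p_k(\alpha)\,d\alpha=p_k(t).\qquad\blacksquare$$

**Proof of (a).** Suppose the method preserves symmetry, and let $x_i=x_j$ and $x'_i=x'_j$. If the two features do not move, then $\gamma_i$ and $\gamma_j$ are the same constant. If they move, then $F_t$ is symmetric in $i,j$, so Proposition 1 gives $p_i(t)=p_j(t)$ for every $t$. Thus $\gamma_i\equiv\gamma_j$.

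Conversely, if $F$ is symmetric in $i,j$, then $\partial_iF=\partial_jF$ wherever $z_i=z_j$ and either derivative exists. So when $\gamma_i\equiv\gamma_j$, the two features have the same integrand in (1). $\blacksquare$

**Proof of (b).** Integrated gradients satisfies both axioms, by (a) and Section 2.2.

Now take any path method satisfying both, any endpoints, and any two moving features $i,j$. The change of units $z_i\mapsto u_i$, $z_j\mapsto u_j$ sends both baseline values to $0$ and both input values to $1$. It turns $F_t$ into the symmetric function $\min(z_i+z_j,c)$ with $c\in[0,2]$. (The attributions of this function exist by Proposition 1, since $z_i+z_j$ takes the value $c$ on the new path.)

The two axioms now give $A_i(F_t;x,x')=A_j(F_t;x,x')$, that is, $p_i(t)=p_j(t)$. So all moving features share one progress function $p$, and $\gamma=x'+p\cdot(x-x')$. $\blacksquare$

## B. Counter-Examples

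Both examples have $n=2$.

**Without affine scale invariance.** This example follows the idea of Lerma and Lucas. Use straight lines for all endpoints except $x'=(0,0)$, $x=(1,2)$, and there use $(\alpha,2\alpha^2)$. The method preserves symmetry by Theorem 1(a). For $F=z_1z_2$ at those endpoints it gives $(\frac23,\frac43)$, whereas integrated gradients gives $(1,1)$.

**Without monotonicity.** In (2), let $p$ traverse the polygon

$$(0,0)\to(1,0)\to(1,1)\to(0,0)\to(0,1)\to(1,1),$$

slowing to rest at the corners so that $p$ is smooth. The method is affine scale invariant as in Section 2.2. When $x_1=x_2$ and $x'_1=x'_2$, exchanging the coordinates exchanges the two staircases and fixes the diagonal leg. Hence the method preserves symmetry. Yet for $F=z_1^2z_2$ from $(0,0)$ to $(1,1)$, the first feature receives $0-\frac23+1=\frac13$, whereas integrated gradients gives it $\frac23$.

## C. Smaller Classes of Functions

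One may wish to impose the axioms on fewer functions. The conclusion $p_i\equiv p_j$ survives each of the following restrictions. Write $s=p_i+p_j$ and $d=p_i-p_j$.

**Outputs in $[0,1]$.** We have $F_t\le2$ everywhere and $F_t\ge0$ on the path. So $\mathsf{ReLU}(1+F_t)/3$ takes values in $[0,1]$, and using it in place of $F_t$ merely divides the attributions by $3$.

**Differentiability at almost every time.** A path can pause on the kink for only countably many levels $c$. So Appendix A still gives $d(t)=0$ whenever $s(t)$ avoids a countable set. The remaining $t$ follow because $s$ maps onto $[0,2]$ and $|d(t)-d(t')|\le|s(t)-s(t')|$.

**Logistic models only.** Suppose $d\not\equiv0$. After exchanging $i$ and $j$ if necessary, there are $a<b$ and $\varepsilon>0$ with $\dot d\ge\varepsilon\dot s>0$ on $[a,b]$. Elsewhere $\dot d\ge-\dot s$. Put

$$G(y)=\mathsf{Sigmoid}\Bigl(\lambda\bigl(y-\tfrac{s(a)+s(b)}2\bigr)\Bigr),\qquad m=G(s(b))-G(s(a)),$$

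so that $m\to1$ as $\lambda\to\infty$. For $F=G(u_i+u_j)$ and large $\lambda$,

$$A_i-A_j=\int_0^1G'(s)\,\dot d\,d\alpha\;\ge\;\varepsilon m-(1-m)>0.$$

But the axioms force $A_i=A_j$ for this $F$, exactly as they do for $F_t$. So Theorem 1 holds even when the axioms are imposed only on logistic models, and hence also when they are imposed only on smooth or on analytic functions.
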